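# Distributed Big-Data Optimization via Greedy Block Selection: Optimal Complexity Independent of the Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether distributed big-data optimization must slow down as the number of blocks grows. We consider networks minimizing a sum of smooth local costs plus a convex block-separable regularizer, and we measure stationarity by the largest block-wise KKT residual. We propose a greedy selection rule for Block-SONATA under which the number of single-block iterations does not depend on the number of blocks. Up to logarithms in $1/\epsilon$, accuracy $\epsilon$ is reached in $\epsilon^{-2}$ iterations for convex costs, $\epsilon^{-3}$ for nonconvex costs with bounded gradients, and $\epsilon^{-4}$ for general smooth costs. We then prove that all three exponents are optimal: every randomized protocol must exchange that many bits, however it encodes its messages. For scalar blocks, a finite-precision version of the rule matches these bounds up to logarithmic factors.

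## I. Introduction

In large estimation and learning problems, the decision vector may be too long to fit in a message. Block-SONATA [1], [2] splits it into $B$ blocks and lets each agent optimize and transmit one block per iteration. Its selection rule is essentially cyclic, so messages become $B$ times shorter but a single sweep takes at least $B$ iterations.

Two features of [1] suggest that this price may be avoidable. The local gradients are assumed bounded, and the experiments measure stationarity in the sup-norm. A vector of Euclidean norm $G$ has at most $G^2/\epsilon^2$ blocks larger than $\epsilon$, so few blocks matter at any given point. *Can the blocks be selected so that the number of iterations is independent of $B$, and what is then the best dependence on $\epsilon$?* The difficulty is that the relevant blocks change along the trajectory. Moreover, no agent knows which they are, since large local gradients may cancel.

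The related literature falls into two groups: (i) greedy coordinate methods, and (ii) distributed methods with short messages.

Greedy (Gauss–Southwell) coordinate descent has dimension-free rates in suitable norms [3], [4]. It selects a coordinate by inspecting the whole gradient of the sum, which no agent holds in our setting. A decentralized greedy rule has been studied in [5], but it selects neighbors and exchanges full vectors.

Methods based on sparsification with error feedback [6], [7] transmit the largest entries of a local discrepancy. Their guarantees are Euclidean and contain the ratio of the dimension to the message size. Communication sublinear in the dimension has been obtained for convex problems over an $\ell_1$-ball, with the features split among the agents [8] or with identically distributed data [9]. The bit complexity of convex problems has been studied in [10], [11], with bounds that grow with the dimension. We know of no earlier dimension-free characterization for heterogeneous composite problems, convex or not.

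In this paper, we give such a characterization. Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap, and $G_0$ a bound on the initial local gradients. On a fixed digraph, and up to logarithmic factors, the complexity is as follows.

| Local costs | Complexity |
|---|---|
| convex | $G_0^2/\epsilon^2+L\Delta/\epsilon^2$ |
| nonconvex, gradients bounded by $G$ | $G_0^2/\epsilon^2+GL\Delta/\epsilon^3$ |
| nonconvex | $G_0^2/\epsilon^2+L^2\Delta^2/\epsilon^4$ |

One selection rule attains all three bounds. Each agent stores its share of a subgradient of the regularizer, and the network selects the block in which some local gradient has drifted farthest from that share. Reporting the largest drift is in the spirit of [7]. The new steps are the stationarity certificate that the shares provide and three dimension-free bounds on the total drift. The matching lower bounds allow unlimited local computation and arbitrary messages. Their parameter range is given in Theorem 4.1.

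Section II describes the set-up and recalls Block-SONATA. Section III introduces the greedy rule and the resulting algorithm, and proves the upper bounds. Section IV proves the lower bounds on a family of sparse problems.

## II. Set-up and Preliminaries

### A. Distributed Optimization Set-up

A network of $N$ agents has to solve
$$
\min_{x\in\mathcal K}\ U(x)\triangleq F(x)+\sum_{\ell=1}^B g_\ell(x_\ell),\qquad F\triangleq\sum_{i=1}^N f_i, \tag{P}
$$
where $x_\ell\in\mathbb R^d$ and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_B$. The cost $f_i$ is private to agent $i$, and the remaining data are public. We write $h_\ell$ for $g_\ell$ plus the indicator function of $\mathcal K_\ell$. All norms are Euclidean.

**Assumption 2.1 (On the problem).**

1. Each $\mathcal K_\ell$ is nonempty, closed and convex, and each $g_\ell:\mathbb R^d\to\mathbb R$ is convex.
2. Each $f_i$ is $C^1$ near $\mathcal K$, and $\nabla f_i$ is $L$-Lipschitz on $\mathcal K$.
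3. The agents share an initial point $x^0$ such that $x^0_\ell$ minimizes $h_\ell$ for every $\ell$.
4. $\|\nabla f_i(x^0)\|\le G_0$ for all $i$, and $U(x^0)-\inf_{\mathcal K}U\le\Delta$. □

Condition 3 holds at $x^0=0$ for the lasso and group lasso penalties, and at any feasible point if there is no regularizer.

Throughout, $0<\epsilon\le\min\{G_0,\sqrt{L\Delta}\}$. We distinguish three cases.

- **(a)** Each $f_i$ is convex with $L$-Lipschitz gradient on $\mathbb R^{dB}$. We set $\kappa=1$.
- **(b)** $\|\nabla f_i\|\le G$ on $\mathcal K$, where $G\ge G_0$. We set $\kappa=G/\epsilon$.
- **(c)** No further condition is imposed. We set $\kappa=L\Delta/\epsilon^2$.

Case (b) corresponds to the assumptions of [1]. In each case, the entry of the table is
$$Q\triangleq (G_0^2+\kappa L\Delta)/\epsilon^2 .$$

*On the communication network:* The agents communicate over a fixed, strongly connected digraph. They use a column stochastic matrix $\tilde A$ that matches the digraph and has a positive diagonal.

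*Algorithmic Desiderata:* We measure stationarity by the KKT residual
$$R(z)\triangleq\max_\ell\ \operatorname{dist}\big(0,\nabla_\ell F(z)+\partial h_\ell(z_\ell)\big).$$
A point $x\in\mathcal K$ is an **$\epsilon$-solution** if $\|x-z\|\le\epsilon/L$ for some $z\in\mathcal K$ with $R(z)\le\epsilon$.

The experiments of [1] use a merit function of the form
$$J(x)=\max_\ell\|x_\ell-\operatorname{prox}_{h_\ell}(x_\ell-\nabla_\ell F(x))\|.$$
Since proximal maps are nonexpansive, $J\le R$, and every $\epsilon$-solution satisfies $J(x)\le(N+1+2/L)\epsilon$.

No rule fixed in advance can find an $\epsilon$-solution in a time independent of $B$. Indeed, take $\mathcal K=[0,1]^B$, $x^0=0$, no regularizer, and $F(x)=-x_\ell$, where $\ell$ is a block that nobody selects in the first $\lfloor (B-1)/N\rfloor$ iterations.

### B. Block-SONATA in Brief

Agent $i$ keeps an estimate $x_{(i,\ell)}$, a weight $\phi_{(i,\ell)}$ and a gradient tracker $y_{(i,\ell)}$ for every block. They are initialized to $x^0_\ell$, $1$ and $\nabla_\ell f_i(x^0)$. With the linearized surrogate of [1], the agent computes on its selected block
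$$
\tilde x_{(i,\ell)}=\operatorname{prox}_{h_\ell/\tau}\big(x_{(i,\ell)}-\tfrac N\tau\, y_{(i,\ell)}\big),\qquad v_{(i,\ell)}=x_{(i,\ell)}+\gamma(\tilde x_{(i,\ell)}-x_{(i,\ell)}), \tag{1}
$$
and sets $v_{(i,\ell)}=x_{(i,\ell)}$ on the others. It then broadcasts the selected block, and all blocks are updated by
$$
\begin{aligned}
\phi^+_{(i,\ell)}&=\textstyle\sum_j a_{ij\ell}\,\phi_{(j,\ell)},\\
\phi^+_{(i,\ell)}x^+_{(i,\ell)}&=\textstyle\sum_j a_{ij\ell}\,\phi_{(j,\ell)}v_{(j,\ell)},\\
\phi^+_{(i,\ell)}y^+_{(i,\ell)}&=\textstyle\sum_j a_{ij\ell}\,\phi_{(j,\ell)}y_{(j,\ell)}+\nabla_\ell f_i(x^+_{(i)})-\nabla_\ell f_i(x_{(i)}).
\end{aligned}\tag{2}
$$
We only need iterations in which all agents select the same block. The matrix $[a_{ij\ell}]$ is then $\tilde A$ for that block and the identity for the others. Column stochasticity gives, at all times,
$$\textstyle\sum_i\phi_{(i,\ell)}y_{(i,\ell)}=\sum_i\nabla_\ell f_i(x_{(i)}). \tag{3}$$

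## III. Greedy Block-SONATA Distributed Algorithm

We first analyze the selection rule on its own, allowing small errors (Sec. III-A). We then embed it in Block-SONATA (Sec. III-B) and derive the complexity (Sec. III-C).

### A. Greedy Block Selection

Set $\hat\kappa=\log_2^2Q$ in case (a) and $\hat\kappa=\kappa$ otherwise. For a constant $\alpha\ge16N^2$ to be chosen, define
$$
\tau=\alpha\hat\kappa L,\qquad K=\big\lceil\alpha(G_0^2+\tau\Delta)/\epsilon^2\big\rceil,\qquad\zeta=\epsilon/\sqrt K .
$$
Note that
$$
\tau\ge NL,\qquad \zeta\le\frac{\epsilon}{4N},\qquad K\zeta^2\le\tau\Delta,\qquad G_0^2+\tau\Delta\le \frac{K\epsilon^2}{\alpha}. \tag{4}
$$

A **greedy run** starts from $z^0=x^0$ and *shares* $u^0_{i\ell}=0$. Round $k=0,1,\dots$ consists of two steps.

**(G1)** The *scores* $w^k_{i\ell}\triangleq\|\nabla_\ell f_i(z^k)-u^k_{i\ell}\|$ are computed with error at most $\zeta$. If the largest computed score is at most $\epsilon/(2N)$, the run stops. Otherwise, let $(i_k,\ell_k)$ attain it.

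**(G2)** Only block $\ell=\ell_k$ is changed. For some error $\xi^k$ with $\|\xi^k\|\le\zeta$,
$$
z^{k+1}_\ell=\operatorname{prox}_{h_\ell/\tau}\Big(z^k_\ell-\frac{\nabla_\ell F(z^k)+\xi^k}{\tau}\Big),\qquad u^{k+1}_{i\ell}=\nabla_\ell f_i(z^k)+\frac\tau N s^k\quad\text{for all } i,
$$
where $s^k\triangleq z^{k+1}_\ell-z^k_\ell$.

A winning score mostly records how far a local gradient has moved since the block was last selected. We therefore need to control such movements. Given indices $\ell_0,\dots,\ell_{K-1}$, let $k^-$ be the last $j<k$ with $\ell_j=\ell_k$, and let $k^-=0$ if there is none. For $v^0,\dots,v^{K-1}\in\mathbb R^{dB}$, define
$$
\mathcal V(v)\triangleq\sum_{k<K}\|v^k_{\ell_k}-v^{k^-}_{\ell_k}\|^2,\qquad\Lambda(v)\triangleq\sum_{k<K-1}\|v^{k+1}-v^k\|.
$$

**Lemma 3.1.** *For any choice of the indices, the following hold.*

1. *If $\|v^k\|\le G$ for all $k$, then $\mathcal V(v)\le4G\Lambda(v)$.*
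2. *$\mathcal V(v)\le4\Lambda(v)^2$.*
3. *With $M=\lceil\log_2K\rceil$,*
$$\mathcal V(v)\le2M\sum_{j=0}^{M-1}2^{-j}\sum_{0\le a<K-2^j}\|v^{a+2^j}-v^a\|^2 .$$

*Proof.* The intervals $[k^-,k]$ that belong to the same block do not overlap.

For part 1, we use the Mazur map $\Psi(a)=\|a\|a$ on $\mathbb R^d$. It satisfies
$$\tfrac12\|a-b\|^2\le\|\Psi(a)-\Psi(b)\|\le(\|a\|+\|b\|)\|a-b\|.$$
The right inequality is the triangle inequality. The left one follows from the identity
$$\langle\Psi(a)-\Psi(b),a-b\rangle=\tfrac12(\|a\|+\|b\|)\big(\|a-b\|^2+(\|a\|-\|b\|)^2\big).$$
Splitting each interval into unit steps and applying Cauchy–Schwarz over the blocks gives
$$
\mathcal V(v)\le2\sum_k\sum_\ell(\|v^{k+1}_\ell\|+\|v^k_\ell\|)\|v^{k+1}_\ell-v^k_\ell\|\le4G\Lambda(v).
$$

Part 2 is part 1 applied to $v^k-v^0$.

For part 3, we use the Rademacher–Menshov dyadic argument. Fix a shift $\sigma\in\{0,\dots,2^M-1\}$. Each $[k^-,k]$ splits into at most $2M$ intervals $[a,a+2^j]$ with $j<M$ and $a\equiv\sigma\pmod{2^j}$. Each of these is used at most once per block. By Cauchy–Schwarz, $\mathcal V(v)$ is at most $2M$ times the sum of $\|v^{a+2^j}-v^a\|^2$ over all such intervals contained in $[0,K-1]$. Averaging over $\sigma$ proves the claim. ∎

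**Proposition 3.2.** *After any $k\le K$ rounds of a greedy run,*
$$\textstyle\sum_{j<k}\|s^j\|^2\le8\Delta/\tau. \tag{5}$$
*Moreover, if $\alpha$ exceeds a constant depending only on $N$, the run stops in a round $k<K$, and $R(z^k)\le\epsilon$.*

*Proof.* Here $C$ denotes constants depending only on $N$.

*Certificate.* If block $\ell$ was last selected in round $j<k$, the optimality condition in (G2) reads
$$\textstyle-\sum_iu^k_{i\ell}-\xi^j\in\partial h_\ell(z^k_\ell). \tag{6}$$
If the block was never selected, (6) holds without $\xi^j$, by Assumption 2.1. Hence
$$R(z^k)\le E^k\triangleq N\max_{i,\ell}w^k_{i\ell}+\zeta .$$
If the run stops in round $k$, then $E^k\le\epsilon/2+(N+1)\zeta\le\epsilon$. If it does not, then $E^k\ge\epsilon/2-N\zeta\ge\epsilon/4$.

*Descent.* The descent lemma, (6) and $\tau\ge NL$ give
$$
U(z^{k+1})-U(z^k)\le-\tfrac\tau2\|s^k\|^2+\zeta\|s^k\|\le-\tfrac\tau4\|s^k\|^2+\zeta^2/\tau .
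$$
Summing and using (4) proves (5).

*Sum of the scores.* Suppose that the run does not stop in any round $k<K$. Then
$$\textstyle S\triangleq\sum_{k<K}(E^k)^2\ge K\epsilon^2/16. \tag{7}$$
Let $v_i^k=\nabla f_i(z^k)$ and $\mathcal V=\sum_i\mathcal V(v_i)$. The score $w^k_{i\ell_k}$ is at most $\|v^k_{i,\ell_k}-v^{k^-}_{i,\ell_k}\|$ plus a second term. That term is $\frac\tau N\|s^{k^-}\|$ if the block was selected before, and $\|\nabla_{\ell_k}f_i(x^0)\|$ otherwise. For each $i$, every step $s^j$ and every block of $\nabla f_i(x^0)$ occurs at most once in this way.

Since $E^k\le Nw^k_{i_k\ell_k}+(2N+1)\zeta$, we obtain from (4), (5) and (7) that
$$S\le C(G_0^2+\tau\Delta+\mathcal V)\le CS/\alpha+C\mathcal V. \tag{8}$$
We bound $\mathcal V$ in each case, using $\Lambda(v_i)\le L\sqrt{8K\Delta/\tau}$ and $\Delta\le K\epsilon^2/\tau$.

*Case (c).* Lemma 3.1(2) gives $\mathcal V\le CL^2K\Delta/\tau=CK\epsilon^2/\alpha$.

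*Case (b).* Lemma 3.1(1) gives $\mathcal V\le CGLK\epsilon/\tau=CK\epsilon^2/\alpha$.

*Case (a).* Choose $r^k$ with $r^k_\ell\in\nabla_\ell F(z^k)+\partial h_\ell(z^k_\ell)$ and $\|r^k_\ell\|\le E^k$ for every $\ell$. For $a<b$, cocoercivity of each $\nabla f_i$ and monotonicity of each $\partial h_\ell$ give
$$
\begin{aligned}
\sum_i\|v_i^b-v_i^a\|^2&\le L\langle\nabla F(z^b)-\nabla F(z^a),z^b-z^a\rangle\\
&\le L\langle r^b-r^a,z^b-z^a\rangle\le L(E^a+E^b)\sum_{k=a}^{b-1}\|s^k\| .
\end{aligned}
$$
Take $b=a+2^j$ and sum over $a$. Apply Cauchy–Schwarz and (5) separately for each of the $2^j$ offsets $k-a$. The sum is at most $2^{j+1}L\sqrt{8S\Delta/\tau}$. Lemma 3.1(3) then yields
$$\mathcal V\le CM^2L\sqrt{S\Delta/\tau}\le C\,\frac{M^2}{\alpha\hat\kappa}\,\epsilon\sqrt{SK}.$$
Since $K\le2\alpha^2Q\log_2^2Q$, we have $M^2\le C\hat\kappa\log^2\alpha$.

In all three cases, (7) now gives $\mathcal V\le CS\log^2\alpha/\alpha$. This contradicts (8) when $\alpha$ is large. ∎

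### B. Algorithm Design

Fix $\alpha$ as in Proposition 3.2. The algorithm keeps the updates (1)–(2) and changes the selection rule and the step-size sequence.

> **Distributed Algorithm: Greedy Block-SONATA** (agent $i$)
>
> Initialize Block-SONATA, set $\hat u_{(i,\ell)}=0$ for all $\ell$, and repeat the following round.
>
> **Selection.** Find the block with the largest local score $\|\nabla_\ell f_i(x_{(i)})-\hat u_{(i,\ell)}\|$. For $N-1$ time slots, broadcast the lexicographically largest pair (score, block index) seen so far. If the winning score is at most $\epsilon/(2N)$, stop and return $x_{(i)}$. Otherwise, let $\ell$ be the winning block.
>
> **Averaging.** Perform $m-1$ iterations of (1)–(2) on block $\ell$ with $\gamma=0$.
>
> **Optimization.** Compute $\tilde x_{(i,\ell)}$ and store
> $$\hat u_{(i,\ell)}=\nabla_\ell f_i(x_{(i)})+\tfrac\tau N(\tilde x_{(i,\ell)}-x_{(i,\ell)}).$$
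> Complete this iteration of (1)–(2) with $\gamma=1$.

By strong connectivity, all agents find the same winner. Each message contains either a single block or a single score. The scores require no additional gradient evaluations, since (2) already involves all blocks of $\nabla f_i$.

### C. Convergence of Greedy Block-SONATA

**Theorem 3.3.** *Let Assumption 2.1 hold, and take $m=\lceil C\log K\rceil$ for a large enough constant $C$ depending only on $\tilde A$. Then Greedy Block-SONATA stops within $K$ rounds. All agents return $\epsilon$-solutions, which lie within distance $\epsilon/L$ of one point $z$ with $R(z)\le\epsilon$.*

*The number of time slots is $O(Q\log^3Q)$ in case (a) and $O(Q\log Q)$ in cases (b) and (c). The hidden constants depend only on $\tilde A$, and not on $B$ or $d$.*

*Proof.* Here constants may depend on $\tilde A$. This matrix is primitive, so there is $\rho\in(0,1)$ with the following property. If $\phi=\tilde A^n\mathbf 1$ for some $n\ge0$ and $p_1,\dots,p_N\in\mathbb R^d$, then for all $t\ge0$,
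$$
\Big\|\frac{(\tilde A^tp)_i}{(\tilde A^t\phi)_i}-\frac1N\sum_jp_j\Big\|\le C\rho^t\sum_j\|p_j\| . \tag{9}
$$
The weights of every block always have the form $\tilde A^n\mathbf 1$.

Let $z^k_\ell$ be the last point $\tilde x_{(1,\ell)}$ computed by agent 1 in an Optimization step before round $k$, and let $z^k_\ell=x^0_\ell$ if there is none. Put $\delta=\epsilon/(4\tau K)$, so that $\zeta=4\tau\sqrt K\delta$. We prove the following by induction on $k<K$.

- The rounds before $k$ form a greedy run.
- At the start of round $k$, $\|x_{(i,\ell)}-z^k_\ell\|\le\delta$, and $x_{(i,\ell)}=z^k_\ell$ on blocks never selected.
- At the start of round $k$, $\|\hat u_{(i,\ell)}-u^k_{i\ell}\|\le L\sqrt K\delta+2\tau\delta/N$.

These statements hold for $k=0$. Assume them up to round $k$. Averaging forms convex combinations, so
$$\|x_{(i)}-z^k\|\le\sqrt K\delta \tag{10}$$
holds until the last iteration of round $k$. The computed scores thus have error at most $2L\sqrt K\delta+2\tau\delta/N\le\zeta$, which is (G1).

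Let $\ell$ be the winning block. Apply (9) with $p_j=\phi_{(j,\ell)}(x_{(j,\ell)}-z^k_\ell)$. After $t$ averaging iterations, every $x_{(i,\ell)}$ is within $C\rho^t\delta$ of a common point $\bar x$ that does not depend on $t$. The $t$-th averaging iteration therefore moves $x_{(i)}$ by at most $C\rho^t\delta$.

The same holds in each earlier round $j$, whose last iteration moves $x_{(i)}$ by at most $\|s^j\|+2\delta$. By (5), the path of $x_{(i)}$ before round $k$ has length at most $\sqrt{8K\Delta/\tau}+CK\delta$. A column stochastic matrix does not increase a sum of norms. Hence (2) and (4) give, at the start of round $k$,
$$
\sum_i\|\phi_{(i,\ell)}y_{(i,\ell)}\|\le C\big(G_0+L\sqrt{K\Delta/\tau}+KL\delta\big)\le CK\epsilon=4CK^2\tau\delta .
$$
The gradient increment added in the $t$-th averaging iteration has norm at most $CL\rho^t\delta$. Apply (9) to the initial values and to each increment, and use (3). At the end of the Averaging step, with $\bar y=\frac1N\sum_i\nabla_\ell f_i(x_{(i)})$, we get
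$$
\|x_{(i,\ell)}-\bar x\|+\tfrac N\tau\|y_{(i,\ell)}-\bar y\|\le C\rho^m(K^2+m)\,\delta\le\delta/2, \tag{11}
$$
by the choice of $m$.

By (11) and nonexpansiveness, every $\tilde x_{(i,\ell)}$ is within $\delta$ of $z^{k+1}_\ell=\tilde x_{(1,\ell)}$. The new estimates are convex combinations of these points, so they are within $\delta$ as well. Together with (10), this also gives the bound on the new $\hat u_{(i,\ell)}$. Finally, (G2) holds with
$$\xi^k=Ny_{(1,\ell)}-\nabla_\ell F(z^k)-\tau(x_{(1,\ell)}-z^k_\ell),$$
and (10) and (11) give $\|\xi^k\|\le\tau\delta/2+NL\sqrt K\delta+\tau\delta\le\zeta$. This completes the induction.

The result follows from Proposition 3.2 and (10), because $\sqrt K\delta\le\epsilon/L$ and a round takes $N-1+m$ slots. ∎

Theorem 3.3 counts messages containing real numbers. The same rule also works in finite precision.

**Corollary 3.4.** *For $d=1$ and fixed $N$, a deterministic protocol gives every agent a point $z$ with $R(z)\le\epsilon$ using $O(K\log(BK))$ bits.*

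*Proof.* The agents run (G1) by max-consensus and (G2) by flooding their partial derivatives. They round all transmitted values to accuracy $\zeta/N$. All agents then hold the same $z^k$, and this is a greedy run. By (4) and (5), every score and partial derivative has magnitude $O(K\epsilon)$, so it takes $O(\log K)$ bits. An index takes $\lceil\log_2B\rceil$ bits. ∎

## IV. Application to Sparse Problems: Lower Bounds

We now show that no method improves on $Q$. In a *protocol*, the agents broadcast arbitrary binary strings in synchronous slots, with unlimited local computation and shared randomness. The *cost* is the worst-case total length of the messages, with an empty message counted as one bit.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $d=1$, $N\ge2$, $B\ge Q$ and $\epsilon\le c_0\min\{G_0,\sqrt{L\Delta}\}$. In case (b), assume also that $G\epsilon\le c_0L\Delta$ and $L\Delta\le G^2$.*

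*If a protocol lets agent 1 return an $\epsilon$-solution with probability at least $2/3$ on every instance of the given case, then its cost is $\Omega(Q)$. This holds already for $\ell_1$-regularized problems with box constraints.*

If $L\Delta>G^2$, the theorem can be applied with a smaller $\Delta$. The exponents $2$, $3$ and $4$ are therefore optimal for all fixed values of the other parameters.

### A. Reduction from Set Disjointness

We use the following theorem [12], [13]. Suppose that two players hold subsets of an $n$-element set, which are promised to share at most one element. Deciding with probability $2/3$ whether they intersect requires $\Omega(n)$ bits, even with shared randomness.

In the problem $\mathrm{FIND}(k,n)$, Alice and Bob hold binary vectors $a$ and $b$, indexed by disjoint groups $V_1,\dots,V_k$ of size $n$. An index is *common* if $a_\ell=b_\ell=1$. Every group contains one common index, except that one group may contain two. Alice must output a set of common indices that meets every group.

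**Lemma 4.2.** *For $n$ larger than an absolute constant, solving $\mathrm{FIND}(k,n)$ with probability $2/3$ requires $\Omega(kn)$ bits.*

*Proof.* We use a planting argument in the style of [14]. Split a disjointness instance of size $k(n-1)$ into $k$ groups. Add a new common index to each group, permute each group by a shared uniformly random permutation, and solve $\mathrm{FIND}$. If the output contains an index that was not planted, the players test whether one such index is common, using $O(\log kn)$ bits.

On disjoint inputs, they never find an intersection. On intersecting inputs, the original common index and the planted index of its group are exchangeable given the permuted vectors. The original is thus found with probability at least $\frac23\cdot\frac12$. Three independent repetitions decide disjointness with probability at least $19/27$. ∎

Rescaling $x$ and $U$ leaves $Q$ and the hypotheses of Theorem 4.1 unchanged. We may therefore take $\epsilon=1/4$ and $L=C_*$, for an absolute constant $C_*>4$ of our choice. Taking $c_0$ small then makes $G_0$ and $\Delta$ as large as needed, and likewise $\Delta/G$ in case (b).

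In all instances below, $x^0=0$ and $g_\ell(s)=\frac32|s|$. The cost $f_1$ depends on $a$, the cost $f_2$ depends on $b$, and the other costs vanish. Unused coordinates are fixed at zero. We write $c=a+b$.

Call a family of instances *revealing* if every $z$ with $R(z)\le1/4$ has two properties:

- it vanishes at all non-common indices of $V_1,\dots,V_k$;
- it is at least $1/8$ at some index of each group.

Since $\epsilon/L<1/16$, thresholding an $\epsilon$-solution of such an instance at $1/16$ solves $\mathrm{FIND}$. Alice can simulate agent 1 while Bob simulates the other agents. Hence **a revealing family forces cost $\Omega(kn)$.**

### B. Convex Instances

Take $k=1$ and $\mathcal K_\ell=[0,1]$ for $\ell\in V_1$.

*The term $G_0^2$.* Let $n=\lfloor G_0^2\rfloor$, $f_1=-a^\top x$ and $f_2=-b^\top x$. The gap is at most $1$, and the instance belongs to all three cases. On the box, $U$ has slope $\frac32-c_\ell$ in coordinate $\ell$. Thus $R(z)\le1/4$ forces $z_\ell=1$ at common indices and $z_\ell=0$ elsewhere. The cost is $\Omega(G_0^2)$.

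*The term $\Delta$.* Let $n=\lfloor\Delta/4\rfloor$ and add a coordinate $x_0\in[0,n]$. Set
$$f_1(x)=\tfrac12\sum_{\ell\in V_1}(x_\ell-a_\ell x_0/n)^2-2x_0,$$
and define $f_2$ likewise from $b$. These costs are convex, with $2$-Lipschitz gradients and initial gradients of norm $2$. The gap is at most $4n$.

On the box, the slope of $U$ in $x_0$ is at most $\frac32-4+2=-\frac12$, so $R(z)\le1/4$ forces $z_0=n$. The slope in coordinate $\ell$ is then $2z_\ell+\frac32-c_\ell$. This forces $z_\ell\ge1/8$ at common indices and $z_\ell=0$ elsewhere. The cost is $\Omega(\Delta)$, which proves case (a) of Theorem 4.1.

### C. Nonconvex Instances

A gradient of norm $O(r)$ can act with unit force on $r^2$ coordinates at once. We let it act on one group of that size at a time, and move to the next group when some coordinate has traveled a distance $r$. The switching uses smoothed progress indicators, a device from the oracle lower bounds of [15].

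Let $r$ be a large integer, let $1\le k\le r$, and put $n=r^2$. Add a group $V_0=\{0\}$ with $a_0=b_0=1$, and take every $\mathcal K_\ell=[0,r]$. Fix two $C^\infty$ functions on $\mathbb R$:

- a nonincreasing $\chi$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$;
- a function $q$ with $q(s)=s$ for $s\le1$, $q\ge0$ on $[0,\infty)$, $-\frac1{16}\le q'\le1$, and $q=0$ beyond an absolute constant $s_0$.

Let $p(s)=s-q(s)$, which is nonnegative and nondecreasing. For $j=0,\dots,k$, define
$$
\nu_j=\chi\Big(\sum_{\ell\in V_j}\big[1-\chi(x_\ell/r)\big]\Big),\qquad T_j=\sum_{j'<j}\nu_{j'},\qquad\omega_j=\nu_j\,\chi(T_j).
$$
For a weight vector $e$, define
$$P=\sum_\ell p(x_\ell),\qquad P_e=\sum_\ell e_\ell\, p(x_\ell),\qquad Y_{e,j}=\sum_{\ell\in V_j}e_\ell\, q(x_\ell),$$
$$H_e=-\chi\Big(\frac P{8r^2}\Big)P_e-\sum_{j=0}^k\omega_jY_{e,j}.$$
The local costs are $f_1=H_a$ and $f_2=H_b$, so that $F=H_c$.

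**Lemma 4.3.** *There is an absolute constant $C$ such that, on $\mathcal K$ and for $e\in\{a,b\}$,*
$$\|\nabla H_e\|\le Cr,\qquad\|\nabla^2H_e\|\le C,\qquad\sum_j|\partial_\ell\omega_j|\le C/r\quad\text{for all }\ell .$$
*Moreover, $\|\nabla H_e(0)\|=1$ and $U(0)-\inf_{\mathcal K} U\le2kr$.*

*Proof.* Primes denote derivatives along a unit vector, and $\beta_j$ is the norm of its restriction to $V_j$. We repeatedly use the fact that a nonnegative function on $\mathbb R$ with $|\varphi''|\le D$ satisfies $(\varphi')^2\le2D\varphi$.

We have $0\le P_e\le P$ and $|P''|,|P_e''|\le C$, and hence $|P'|,|P_e'|\le C\sqrt P$. The first term of $H_e$ vanishes, with its derivatives, unless $P\le8r^2$. By the product rule, its first two derivatives are at most $Cr$ and $C$ in absolute value.

The argument $Z_j\ge0$ of $\chi$ in $\nu_j$ satisfies $|Z_j''|\le C\beta_j^2/r^2$, and hence $|Z_j'|\le C\sqrt{Z_j}\,\beta_j/r$. The derivatives of $\chi$ vanish at $Z_j$ unless $Z_j\le1$. Therefore, on the whole space,
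$$|\nu_j''|\le C\beta_j^2/r^2,\qquad|\nu_j'|\le C\sqrt{\nu_j}\,\beta_j/r .$$
It follows that $|T_j''|\le C/r^2$ and $|T_j'|\le C\sqrt{T_j}/r$. So the first two derivatives of $\chi(T_j)$ are bounded by $C/r$ and $C/r^2$.

On $\mathcal K$, we have $|Y_{e,j}|\le Cr^2$, $|Y_{e,j}'|\le Cr\beta_j$ and $|Y_{e,j}''|\le C\beta_j^2$. The product rule gives
$$
r|\omega_j'|+r^{-1}|(\omega_jY_{e,j})'|+|(\omega_jY_{e,j})''|\le C(\nu_j+\beta_j^2).
$$
The left side vanishes unless $T_j\le1$. Over the indices with $T_j\le1$, the $\nu_j$ sum to at most $2$ and the $\beta_j^2$ to at most $1$. This proves the three bounds.

At $x=0$, we have $p'(0)=0$, $Y_{e,j}=0$, $\omega_0=1$ and $\omega_j=0$ for $j\ge1$. Thus $\|\nabla H_e(0)\|=1$.

Finally, $-H_c\le\sum_\ell c_\ell x_\ell$ on $\mathcal K$, and there are at most $k+2$ common indices. Hence $U\ge-(k+2)r/2\ge-2kr$, while $U(0)=0$. ∎

**Lemma 4.4.** *For $r$ larger than an absolute constant, these instances are revealing.*

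*Proof.* Let $R(z)\le1/4$ and $\Phi_\ell=-\partial_\ell F(z)$. Then
$$z_\ell>0\ \Rightarrow\ \Phi_\ell\ge\tfrac54,\qquad\quad z_\ell<r\ \Rightarrow\ \Phi_\ell\le\tfrac74. \tag{12}$$
For $\ell\in V_j$, with $\chi$ and $\chi'$ evaluated at $P/(8r^2)$,
$$
\Phi_\ell=c_\ell\big[\chi\,p'(z_\ell)+\omega_j\,q'(z_\ell)\big]+\frac{\chi'}{8r^2}P_c\,p'(z_\ell)+\sum_{j'}Y_{c,j'}\,\partial_\ell\omega_{j'} .
$$
The bracket is at most $p'+\max\{q',0\}\le17/16$. The second term is nonpositive. The third term vanishes if $z_\ell\le r/2$.

*Non-common coordinates vanish.* Such a coordinate has $c_\ell\le1$. If $0<z_\ell\le r/2$, then $\Phi_\ell\le17/16$, which contradicts (12). So for $r\ge2s_0$, we have $q(z_\ell)=0$ at every non-common index. Hence $0\le Y_{c,j'}\le4\max q$ for every $j'$.

By Lemma 4.3, the third term now has absolute value at most $C/r\le1/16$, for every $\ell$. Thus $\Phi_\ell\le9/8$ at non-common indices, and (12) gives $z_\ell=0$ there. It follows that $P\le(k+2)r\le2r^2$, so $\chi=1$ and $\chi'=0$.

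*Every group has a coordinate equal to $r$.* A common index with $r/2<z_\ell<r$ would have $\Phi_\ell\ge2-\frac1{16}$, which contradicts (12). So every coordinate is either at most $r/2$ or equal to $r$. Consequently, $\nu_j=0$ if group $j$ has a coordinate equal to $r$, and $\nu_j=1$ otherwise.

Suppose that some $\nu_j$ equals $1$, and take the first such $j$. Then $\omega_j=1$. A common index of $V_j$ has $z_\ell\le r/2$ and $\Phi_\ell=2(p'+q')=2$, which again contradicts (12). ∎

*Proof of Theorem 4.1, cases (b) and (c).* Take $C_*$ larger than the constant of Lemma 4.3.

In case (c), choose $k=1$ and $r=\lfloor\Delta/2\rfloor$. The instances are admissible by Lemma 4.3. By Lemma 4.4, they force cost $\Omega(r^2)=\Omega(\Delta^2)$.

In case (b), choose $r=\lfloor G/C_*\rfloor$ and $k=\min\{r,\lfloor\Delta/(2r)\rfloor\}\ge1$. The instances are again admissible. They force cost
$$\Omega(kr^2)=\Omega(\min\{G^3,G\Delta\})=\Omega(G\Delta),$$
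because $L\Delta\le G^2$.

Together with the bound $\Omega(G_0^2)$, this gives $\Omega(Q)$ in both cases. Every construction uses at most $Q$ coordinates. ∎

The hard instances of case (c) have stationary points with at most three nonzero entries. The $\epsilon^{-4}$ bits are thus spent on finding which blocks matter, and not on describing the solution.

## V. Conclusions

In this paper we showed that block-wise distributed optimization can reach a prescribed block-wise KKT accuracy in a number of iterations independent of the number of blocks. The optimal exponents of $1/\epsilon$ are $2$ for convex costs, $3$ for nonconvex costs with bounded gradients, and $4$ in general. A single greedy rule for Block-SONATA attains all three up to logarithmic factors.

Three points remain open. Our agents agree on a block by max-consensus, and we have not shown that a fully uncoordinated rule attains the same bounds. We have not optimized the dependence on the network. Finally, the upper bounds carry over to the weaker merit function $J$, whereas the lower bounds are proved for the KKT residual $R$.
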